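# Dimension-free quantum speedups from the approximately best point problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $T$ points in the unit ball and a quantum stochastic gradient oracle for a Lipschitz convex function, we seek a convex combination of the points whose value is within $\epsilon$ of the best of them. Sidford and Zhang met this problem in the last step of their cutting plane method and solved it with $\widetilde O(T/\epsilon)$ queries. We show that $\widetilde O(\log T/\epsilon)$ queries suffice in every dimension, whereas returning one of the points takes $\widetilde\Theta(\sqrt T/\epsilon)$. With $\widetilde O(\rho^2/\epsilon^2)$ further queries, our method competes with everything within distance $\rho$ of the points. Metric entropy can therefore replace dimension in quantum stochastic convex optimization. In particular, we obtain the rate $\widetilde O(s\log d/\epsilon)$ for $s$-sparse minimizers and $\widetilde O(\epsilon^{-1-p/2}\log d)$ over $\ell_p$ balls with $p\le2$. Classically, each of these problems needs $\Omega(\epsilon^{-2})$ queries.

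## 1 Introduction

Minimizing a Lipschitz convex function over the unit ball to accuracy $\epsilon$ takes $\Theta(\epsilon^{-2})$ classical stochastic gradients, in any dimension $d$ [ABRW12]. Sidford and Zhang [SZ23] showed that quantum access to the stochastic gradients gives the rate $\widetilde O(\min\{d^{5/8}\epsilon^{-3/2},d^{3/2}\epsilon^{-1}\})$. Marsden, O'Carroll, Sidford and Zhang [MOSZ25] then obtained $\widetilde O(d/\epsilon)$. These are speedups in low dimension only, and over the whole ball none is possible once $d\gtrsim\epsilon^{-2}$ [SZ23].

The cutting plane methods of both papers end with a list of $T$ points, one of which is good. They then solve the *approximately best point* problem: find a convex combination that is nearly as good as the best point of the list. Both use a tournament of $T-1$ line searches, each costing $\widetilde O(1/\epsilon)$ queries. For their short lists this step is not a bottleneck. For long lists, however, the problem contains convex optimization itself, since the list may be a net of any set known to contain a minimizer.

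We therefore ask: *how does the cost of finding an approximately best point grow with the number of points?* We show that at the quantum rate $1/\epsilon$ it grows at most logarithmically, with no dependence on the dimension. This gives polynomial speedups for non-smooth stochastic optimization over sparse vectors, polytopes and $\ell_p$ balls, in dimensions where the earlier methods give none.

**General notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_R(x)$ for the Euclidean ball, $\Pi_K$ for projection onto $K$, and $[T]=\{1,\dots,T\}$. We assume $T\ge2$ and $\epsilon\le LR$. The notation $\widetilde O(h)$ hides factors polylogarithmic in $h$ and in the inverse failure probability. It hides no other dependence on $d$ or $T$.

### 1.1 Quantum oracles

We use the model of [SZ23]. Oracles are unitary, and an inverse or controlled call counts as one query.

**Definition 1 (Quantum sampling oracle).** A quantum sampling oracle for a random vector $X$ with law $p_X$ maps $|0\rangle$ to $\int\sqrt{p_X(v)\,\mathrm dv}\,|v\rangle|\mathrm{garbage}(v)\rangle$.

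**Definition 2 ($L$-bounded QSGO).** Let $f:\mathbb R^d\to\mathbb R$ be convex. For each $x$, let $g(x)$ be a random vector with $\mathbb E\|g(x)\|^2\le L^2$ whose mean, denoted $\nabla f(x)$, is a subgradient of $f$ at $x$. An $L$-bounded quantum stochastic gradient oracle (QSGO) applies a quantum sampling oracle for $g(x)$, controlled on a register $|x\rangle$.

Such an $f$ is $L$-Lipschitz, and measuring after one query gives a classical sample of $g(x)$. A query in superposition gives a quantum sampling oracle for $\phi(\omega,g(x_\omega))$, for any known distribution of $\omega$, known points $x_\omega$ and known map $\phi$.

### 1.2 Results

Table 1 compares our rates with earlier ones.

| Output competes with | Classical | Earlier quantum | **This paper** |
|---|---|---|---|
| $T$ given points | $\epsilon^{-2}$ | $\min\{T,d\}\,\epsilon^{-1}$ | $\epsilon^{-1}\log T$ |
| $s$-sparse vectors | $\epsilon^{-2}$ | $d\,\epsilon^{-1}$ | $s\,\epsilon^{-1}\log d$ |
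| $n\times n$ matrices of rank $k$ | $\epsilon^{-2}$ | $n^2\epsilon^{-1}$ | $kn\,\epsilon^{-1}$ |
| convex hull of $T$ points | $\epsilon^{-2}$ | $\min\{T,d\}\,\epsilon^{-1}$ | $\epsilon^{-3/2}\sqrt{\log T}$ |
| $\ell_p$ ball, $0<p\le2$ | $\epsilon^{-2}$ | $d\,\epsilon^{-1}$ | $\epsilon^{-1-p/2}\log d$ |

*Table 1. Queries for $L=R=1$, with $\widetilde O$ suppressed. The third column is what follows from [SZ23, MOSZ25]. The classical rate is optimal already for two points on a line, where the task is to detect a coin bias of order $\epsilon$.*

**Approximately best point.** The following problem is from [SZ23, Section 4.2].

**Problem 1 (Approximately best point).** Given an $L$-bounded QSGO for $f$ and points $x_1,\dots,x_T\in\mathbb B_R(0)$, output a convex combination $\hat x$ of the points with $f(\hat x)\le\min_i f(x_i)+\epsilon$.

We solve a more general version.

**Problem 2 (Approximately best point with slack).** Given also $\rho\in[0,R]$ and a closed convex set $K$ containing the points, output $\hat x\in K$ with $f(\hat x)\le f(u)+\epsilon$ for every $u\in K\cap\bigcup_i\mathbb B_\rho(x_i)$.

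Problem 1 is the case where $\rho=0$ and $K$ is the convex hull of the points.

**Theorem 1 (Informal version of Theorem 5).** *Problem 2 can be solved with $\widetilde O\big((LR/\epsilon)\log T+(L\rho/\epsilon)^2\big)$ queries.*

This rate is optimal up to $\sqrt{\log T}$ and the hidden logarithms. The freedom to output a convex combination is essential to it.

**Theorem 2 (Informal version of Theorems 6 and 7).** *Problem 2 requires*
$$\Omega\Big(\min\big\{(LR/\epsilon)\sqrt{\log T},\,(LR/\epsilon)^2\big\}+(L\rho/\epsilon)^2\Big)$$
*queries. If the output in Problem 1 must be one of the $x_i$, the query complexity is $\widetilde\Theta(\sqrt T\,LR/\epsilon)$.*

**Stochastic convex optimization.** Let $\mathcal N(\mathcal S,\rho)$ be the least number of balls of radius $\rho$, centered in $\mathcal S$, that cover $\mathcal S$.

**Theorem 3 (Informal version of Corollary 1).** *For a compact set $\mathcal S\subseteq\mathbb B_R(0)$, a point $\hat x\in\operatorname{conv}\mathcal S$ with $f(\hat x)\le\min_{\mathcal S}f+\epsilon$ can be found with*
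$$\widetilde O\Big(\inf_{\rho>0}\Big\{\frac{LR}{\epsilon}\log\big(2\mathcal N(\mathcal S,\rho)\big)+\frac{L^2\rho^2}{\epsilon^2}\Big\}\Big)$$
*queries.*

For the ball, this recovers the $\widetilde O(d/\epsilon)$ rate of [MOSZ25] for $L$-bounded oracles. In high dimension, it gives a polynomial speedup over the $\ell_p$ ball for every $p<2$, while [SZ23] rules one out at $p=2$.

**Scope.** All bounds count queries, and gradients are always measured in the Euclidean norm. Our method stores one vector per point. Its classical bookkeeping is therefore polynomial for Problem 1, but exponential in the metric entropy for Theorem 3.

### 1.3 Additional related work

**Quantum optimization.** Our quantum primitive is the isotropic mean estimator of [MOSZ25], which builds on [CHJ22]. Quantum gradient estimation gives nearly dimension-free zeroth-order methods at the classical first-order rates [AHF+25]. Dimension-dependent speedups under heavy-tailed noise appear in [LLA+26]. Over the Euclidean ball in high dimension, even exact gradients allow no quantum speedup [GKNS20].

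**Small feasible sets.** With an exact first-order oracle, Bullins, Guzmán, Martínez-Rubio and Molina [BGMM26] obtain the rate $\widetilde O(\epsilon^{-p})$ over $\ell_p$ balls, $1\le p<2$. See also [MG26, LGD+26]. Their analysis is the closest in spirit to ours: it uses a logarithmic bound for finite classes and covers the feasible set by smaller balls. Simulating each exact query by a quantum estimate of accuracy $\epsilon$ would, however, cost at least $\epsilon^{-2}$ in total.

**Borrowed techniques.** We use weighted majority [LW94], perceptron-style updates, and the regret bound of online gradient descent [Zin03]. Building running sums from dyadic blocks is the binary tree mechanism of differential privacy [DNPR10, CSS11], applied to online learning in [JKT12]. That mixing candidates can beat selecting one is familiar from statistical aggregation [JRT08].

### 1.4 Paper organization

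Section 2 gives a quantum estimator for running sums, and Section 3 solves Problem 1 for points on a short path. Section 4 combines them into our main algorithm, which Section 5 applies to structured sets. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Quantum prefix-sum estimation

Our method needs the running sums of $n$ adaptively chosen gradients to constant accuracy. Classical sampling would need order $n^2$ samples for this.

**Problem 3 (Prefix-sum estimation).** Random vectors $X_1,\dots,X_n$, with means $\mu_t$ and $\mathbb E\|X_t\|^2\le\sigma^2$, are presented one at a time. The law of $X_t$ may depend on earlier outputs. At step $t$, one query implements a quantum sampling oracle for any chosen mixture of $X_1,\dots,X_t$, and we must output a vector $\hat s_t$. Given $\delta\in(0,\sigma]$ and $\xi\in(0,1/2]$, we require for every fixed $v$ that
$$\Pr\Big[\max_{t\le n}\Big|\Big\langle\hat s_t-\sum_{s\le t}\mu_s,\,v\Big\rangle\Big|>\delta\|v\|\Big]\le\xi .$$

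**Theorem 4.** *Problem 3 can be solved with an expected $\widetilde O(n\sigma/\delta)$ queries.*

We start from the following result, which is [MOSZ25, Theorem 6] applied to a linear function.

**Lemma 1 ([MOSZ25]).** *Let $X\in\mathbb R^m$ have mean $\mu$ and $\mathbb E\|X\|^2\le\sigma^2$, and let $\delta\in(0,\sigma]$ and $\xi\in(0,1/2]$. With an expected $\frac\sigma\delta\operatorname{polylog}\frac{m\sigma}{\delta\xi}$ queries to a quantum sampling oracle for $X$, one can output $\hat\mu$ such that $\Pr[|\langle\hat\mu-\mu,v\rangle|>\delta]\le\xi$ for every fixed unit vector $v$.*

A random projection removes the dependence on dimension.

**Lemma 2.** *The guarantee of Lemma 1 can be met in any dimension with an expected $\widetilde O(\sigma/\delta)$ queries.*

*Proof.* Let $A$ have $m=\lceil32\sigma^2/(\delta^2\xi)\rceil$ rows and independent $N(0,1/m)$ entries. Over the choice of $A$, the three quantities
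$$\langle A\mu,Av\rangle,\qquad\|Av\|^2,\qquad\mathbb E_X\|AX\|^2$$
have means $\langle\mu,v\rangle$, $1$ and $\mathbb E\|X\|^2$. Their variances are at most $2\sigma^2/m$, $2/m$ and $2\sigma^4/m$. By Chebyshev's inequality, the bounds
$$|\langle A\mu,Av\rangle-\langle\mu,v\rangle|\le\delta/2,\qquad\|Av\|^2\le2,\qquad\mathbb E_X\|AX\|^2\le2\sigma^2$$
fail with probabilities at most $\xi/4$, $\xi/16$ and $\xi/16$.

Apply Lemma 1 to $AX$ with second moment bound $2\sigma^2$, accuracy $\delta/4$ and failure probability $\xi/4$. Multiply its output by $A^\top$. If $Q$ is the query bound of that call, abort it after $4Q/\xi$ queries.

The expected cost is at most $Q+(\xi/16)(4Q/\xi)\le2Q$. When the three bounds hold, the call aborts or errs in direction $Av$ with probability at most $\xi/2$. If neither happens, the error in direction $v$ is at most $\delta/2+\sqrt2\,\delta/4\le\delta$. ∎

*Proof of Theorem 4.* Let $h=1+\lfloor\log_2n\rfloor$. There are at most $2n$ dyadic intervals $I=\{a2^j+1,\dots,(a+1)2^j\}$ contained in $[n]$, and their lengths sum to at most $nh$.

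When the last index of $I$ arrives, apply Lemma 2 to the uniform mixture of $\{X_s\}_{s\in I}$, with accuracy $\delta/(h|I|)$ and failure probability $\xi/(2n)$. Multiplying by $|I|$ estimates $\sum_{s\in I}\mu_s$. The set $[t]$ is a disjoint union of at most $h$ dyadic intervals, and we let $\hat s_t$ be the sum of their estimates.

Each mixture is fixed before its estimator runs, so Lemma 2 applies conditionally on the past. A union bound gives the required accuracy. The expected cost is $\sum_I\widetilde O(\sigma h|I|/\delta)=\widetilde O(n\sigma/\delta)$. ∎

## 3 Approximately best point along a path

Nearby points are cheap to compare. The tournament of [SZ23] thus becomes efficient when its entrants are ordered along a short path.

**Proposition 1.** *Let $p_1,\dots,p_m\in\mathbb R^d$ and $\Lambda=\sum_j\|p_{j+1}-p_j\|$. With $\widetilde O(1+L\Lambda/\epsilon)$ queries one can find, with probability at least $0.95$, a point $\hat x$ with $f(\hat x)\le\min_jf(p_j)+\epsilon$.*

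We first bound the cost of one comparison.

**Lemma 3.** *For $a,b\in\mathbb R^d$, the difference $f(b)-f(a)$ can be estimated within $\delta$, with failure probability $\xi\le1/2$, using $O((1+L\|b-a\|/\delta)\log(1/\xi))$ queries.*

*Proof.* Assume $a\neq b$. The function $s\mapsto\langle\nabla f(a+s(b-a)),b-a\rangle$ on $[0,1]$ is nondecreasing, is bounded in absolute value by $L\|b-a\|$, and has integral $f(b)-f(a)$. Its average over a uniform grid of $\lceil4L\|b-a\|/\delta\rceil$ points is therefore within $\delta/2$ of that integral.

This average is the mean of $\langle g(a+s(b-a)),b-a\rangle$ for a random grid point $s$. That variable has standard deviation at most $\sigma=L\|b-a\|$. By [KO23] and the median trick, a real mean can be estimated within $\sigma/k$ using $O(k\log(1/\xi))$ queries. Take $k=\lceil2\sigma/\delta\rceil$. ∎

*Proof of Proposition 1.* Let $h\ge1$ be the least integer with $2^h-1\ge L\Lambda/\epsilon$. Place $2^h$ marks at equal arc-length spacing along the polygonal path, including both ends. Every $p_j$ is within $\epsilon/(2L)$ of a mark, so the best mark has value at most $\min_jf(p_j)+\epsilon/2$.

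Run a knockout tournament in which round $j$ produces one winner for each block of $2^j$ consecutive marks. Decide each match by Lemma 3, with accuracy $\epsilon/(2h)$ and failure probability $2^{-h}/20$. If no estimate fails, each round loses at most $\epsilon/(2h)$, and the winner is within $\epsilon/2$ of the best mark.

Round $j$ has $2^{h-j}$ matches between points at distance at most $2^j\epsilon/L$. Each costs $O(2^jh^2)$ queries, so the total is $O(2^hh^3)$. ∎

## 4 Quantum stochastic halving method (Q-Halving)

In this section we solve Problem 2. Until the last step of the analysis, we take $L=R=1$ and $K=\mathbb R^d$.

### 4.1 The algorithm

A natural first attempt is to query the centroid of the surviving points and discard those that the gradient rules out. For a finite set, such a cut may remove only an $\epsilon$ fraction of the points. Paying $1/\epsilon$ queries for each cut then gives no speedup.

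We instead let each point accumulate its linearized loss over many steps, and *flag* it when the total reaches a constant. Theorem 4 tracks these totals at polylogarithmic amortized cost per step. A stopping argument shows that half the points are flagged within $O(1/\epsilon)$ steps.

To handle the slack $\rho$, a flagged point is not discarded for good. It loses half its weight and takes a gradient step. A shared offset $e_t$, driven by stochastic gradient descent, gives that step enough margin to make progress.

> **Algorithm 1: Q-Halving**
>
> **Input:** points $x_1,\dots,x_T$, slack $\rho\le1$, accuracy $\epsilon\le1$.
>
> **Parameters:** $n=\lceil18/\epsilon\rceil$, $r=\frac1{100\sqrt n}$, $\eta=\frac r{\sqrt n}$, $\beta=\frac{r^2}{100}$, $N=\lceil100(\log_2T+\rho^2/\beta)\rceil$, $\xi=\frac1{200nN}$.
>
> 1. Set $z_i\leftarrow x_i$ and $w_i\leftarrow1$ for all $i\in[T]$.
> 2. For each of $N$ epochs:
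>    - Set $S\leftarrow[T]$ and $e_1\leftarrow0$. Start a new estimator from Theorem 4 with $\sigma=\sqrt5$, $\delta=1/\sqrt5$ and failure probability $\xi$.
>    - For $t=1,\dots,n$:
>      - Set $y_t\leftarrow\sum_{i\in S}w_iz_i/\sum_{i\in S}w_i$, or $y_t\leftarrow0$ if $S$ is empty.
>      - Set $q_t\leftarrow y_t+e_t$, and record $\bar q_t=\frac1t\sum_{s\le t}q_s$.
>      - Draw a classical sample $g_t$ of $g(q_t)$. Set $e_{t+1}\leftarrow\Pi_{\mathbb B_r(0)}(e_t-\eta g_t)$.
>      - Present the random vector $X_t=(g(q_t),\langle g(q_t),y_t\rangle)$ to the estimator and receive $\hat s_t$.
>      - Flag each $i\in S$ with $\langle\hat s_t,(z_i,-1)\rangle+\epsilon t\ge2$: remove it from $S$ and set $\tau_i\leftarrow t$.
>    - Draw a fresh classical sample $g'_t$ of $g(q_t)$ for each $t\in[n]$.
>    - For each flagged $i$, set $w_i\leftarrow w_i/2$ and $z_i\leftarrow\Pi_{\mathbb B_\rho(x_i)}\big(z_i-\alpha_i\sum_{t\le\tau_i}g'_t\big)$, where $\alpha_i=\beta/\big(1+r\|\sum_{t\le\tau_i}g_t\|\big)$.
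> 3. Apply Proposition 1 to all recorded points, in order, and return its output.

**Theorem 5 (Formal version of Theorem 1).** *Problem 2 can be solved with probability at least $2/3$ using an expected $\widetilde O\big((LR/\epsilon)\log T+(L\rho/\epsilon)^2\big)$ queries.*

### 4.2 Properties of one epoch

Throughout the algorithm, $\|z_i\|\le2$, $\|y_t\|\le2$ and $\|q_t\|\le3$. Hence $\mathbb E\|X_t\|^2\le5$ and $\|(z_i,-1)\|\le\sqrt5$.

Fix an epoch and condition on everything before it. The $z_i$ and $w_i$ do not change until it ends. Let $p_i=w_i/\sum_jw_j$ and define
$$M_t(i)=\sum_{s\le t}\big(\langle\nabla f(q_s),z_i-y_s\rangle+\epsilon\big).$$
The flagging test uses an estimate of $M_t(i)$. Call $i$ *accurate* if this estimate is within $1$ of $M_t(i)$ for all $t\in[n]$. By Theorem 4, each $i$ is accurate with probability at least $1-\xi$. We never need all indices to be accurate at once, which is why only one factor of $\log T$ appears in Theorem 5.

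**Lemma 4.** *If the inaccurate indices have $p$-mass at most $1/(5n)$, then the flagged indices have $p$-mass at least $1/2$.*

*Proof.* Let $U$ be the set of indices never flagged in the epoch, and put $\tau_i=n$ for $i\in U$. The set defining $y_t$ is $S_t=\{i:\tau_i\ge t\}$, so $\sum_{i\in S_t}p_i(z_i-y_t)=0$. Exchanging the order of summation gives
$$\sum_ip_iM_{\tau_i}(i)=\sum_{t=1}^n\sum_{i\in S_t}p_i\big(\langle\nabla f(q_t),z_i-y_t\rangle+\epsilon\big)=\epsilon\sum_{t=1}^np(S_t)\ge18\,p(U).$$

Each increment of $M_t(i)$ is at most $5$. An accurate $i$ was not flagged before $\tau_i$, so $M_{\tau_i-1}(i)<3$ and $M_{\tau_i}(i)<8$. An inaccurate $i$ has $M_{\tau_i}(i)\le5n$. The left side is thus at most $9$, and $p(U)\le1/2$. ∎

Now fix a point $u$ and an index $i^*$ with $\|u-x_{i^*}\|\le\rho$. Define two events for the epoch:

- $F$: the index $i^*$ is flagged.
- $B$: the index $i^*$ is accurate, and $f(\bar q_t)>f(u)+\epsilon$ for all $t\in[n]$.

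The next lemma shows that, until a good point is recorded, flags move $z_{i^*}$ towards $u$ on average.

**Lemma 5.** *If $z$ and $z^+$ are the values of $z_{i^*}$ before and after the epoch, then*
$$\mathbb E\big[\|z^+-u\|^2\mathbf 1_B\big]\le\|z-u\|^2-2\beta\Pr[F\cap B]+\beta/10 .$$

*Proof.* Write $G_t=\sum_{s\le t}\nabla f(q_s)$, $\tilde G_t=\sum_{s\le t}g_s$ and $\zeta_s=g_s-\nabla f(q_s)$. Define
$$W=\frac{r^2}{2\eta}+\frac\eta2\sum_{s\le n}\|g_s\|^2+\max_{t\le n}\Big|\sum_{s\le t}\langle\zeta_s,e_s\rangle\Big|,\qquad Z=\max_{t\le n}\|\tilde G_t-G_t\|^2 .$$
The $\zeta_s$ are martingale differences with conditional second moment at most $1$. Each $e_s$ is determined before $g_s$ is drawn and has norm at most $r$. Doob's $L^2$ inequality gives
$$\mathbb EW\le r\sqrt n+2r\sqrt n=0.03,\qquad\mathbb EZ\le4n .$$

For every $v\in\mathbb B_r(0)$, telescoping $\|e_{s+1}-v\|^2\le\|e_s-\eta g_s-v\|^2$ yields
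$$\sum_{s\le t}\langle g_s,e_s-v\rangle\le\frac{r^2}{2\eta}+\frac\eta2\sum_{s\le t}\|g_s\|^2 .$$
Maximizing over $v$ and substituting $g_s=\nabla f(q_s)+\zeta_s$, we obtain for all $t$
$$-\sum_{s\le t}\langle\nabla f(q_s),e_s\rangle\ge r\|\tilde G_t\|-W. \tag{1}$$

Suppose that $F\cap B$ occurs, and let $\tau=\tau_{i^*}$ and $\alpha=\alpha_{i^*}$. Accuracy and the flagging rule give $M_\tau(i^*)\ge1$. Convexity gives
$$\sum_{s\le\tau}\langle\nabla f(q_s),q_s-u\rangle\ge\tau\big(f(\bar q_\tau)-f(u)\big)\ge\epsilon\tau .$$
Since $z-u=(z-y_s)-e_s+(q_s-u)$ for each $s$, these two facts and (1) imply
$$\langle G_\tau,z-u\rangle\ge M_\tau(i^*)+r\|\tilde G_\tau\|-W\ge1+r\|\tilde G_\tau\|-W. \tag{2}$$

Let $\mathbb E'$ denote expectation over the fresh samples $g'_t$. The events $B,F$ and the variables $\tau,\alpha,W,Z$ are all determined before those samples are drawn. As $u\in\mathbb B_\rho(x_{i^*})$, the projection cannot increase the distance to $u$. On $F\cap B$ we therefore have
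$$\mathbb E'\|z^+-u\|^2\le\|z-u\|^2-2\alpha\langle G_\tau,z-u\rangle+\alpha^2\big(\|G_\tau\|^2+n\big).$$
Using (2) together with $\alpha\le\beta$, $\alpha\|\tilde G_\tau\|\le\beta/r$ and $\|G_\tau\|^2\le2\|\tilde G_\tau\|^2+2Z$, the right side is at most
$$\|z-u\|^2-2\beta+\beta H,\qquad\text{where }H=2W+\beta\big(2/r^2+2Z+n\big)\ge0 .$$
Our parameters give $\mathbb EH\le0.06+0.02+9\cdot10^{-6}<0.1$. On $B\setminus F$ we have $z^+=z$. Taking expectations proves the lemma. ∎

### 4.3 Query complexity of Q-Halving

*Proof of Theorem 5.* Fix $u$ and $i^*$ as above. Let $F_k$ and $B_k$ be the events $F$ and $B$ for epoch $k$, and let $B_{\le k}=B_1\cap\dots\cap B_k$. Let $m$ be the number of epochs in which $i^*$ is flagged.

*Upper bound on $m$.* Let $\Phi_k$ be the expectation of $\|z_{i^*}-u\|^2\mathbf 1_{B_{\le k}}$ after epoch $k$, so that $\Phi_0\le\rho^2$. By Lemma 5,
$$\Phi_k\le\Phi_{k-1}-2\beta\Pr[F_k\cap B_{\le k}]+\beta/10 .$$
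Summing over $k$ and using $\Phi_N\ge0$, we get
$$\mathbb E\big[m\,\mathbf 1_{B_{\le N}}\big]\le\frac{\rho^2}{2\beta}+\frac N{20}\le0.055N. \tag{3}$$

*Lower bound on $m$.* Let $A$ be the event that, in every epoch, $i^*$ is accurate and the hypothesis of Lemma 4 holds. Markov's inequality and a union bound give
$$\Pr[A]\ge1-N(1+5n)\xi\ge0.97 .$$
On $A$, each epoch multiplies the total weight by at most $3/4$. The final weight of $i^*$ is $2^{-m}$, so $2^{-m}\le T(3/4)^N$. Hence
$$m\ge N\log_2(4/3)-\log_2T\ge0.4N. \tag{4}$$

*Correctness.* By (3) and (4), $\Pr[A\cap B_{\le N}]\le0.14$. On $A\setminus B_{\le N}$, some recorded point has value at most $f(u)+\epsilon$. By Proposition 1, the output has value at most $f(u)+2\epsilon$ with probability at least $0.97-0.14-0.05>2/3$.

*Queries.* Each epoch uses $2n$ classical samples and, by Theorem 4, an expected $n\operatorname{polylog}(nN)$ further queries. Within an epoch, $\|\bar q_t-\bar q_{t-1}\|\le6/t$, and the jump between epochs is at most $6$. The recorded path thus has length at most $6N(1+\ln n)$, so Step 3 costs $\widetilde O(N/\epsilon)$. Since $N=O(\log T+\rho^2/\epsilon)$, the total is $\widetilde O(\epsilon^{-1}\log T+\rho^2\epsilon^{-2})$.

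*General $K$, $L$ and $R$.* Let $f_K(x)=f(x)+L\operatorname{dist}(x,K)$. Adding a known subgradient of the second term to the oracle's output gives a $2L$-bounded QSGO for $f_K$. Moreover, $f_K=f$ on $K$, and $f(\Pi_Kx)\le f_K(x)$ for all $x$. Rescale, run Algorithm 1 on $f_K$ with accuracy $\epsilon/2$, and project the output onto $K$. The analysis above, applied to a minimizer $u$ of $f$ over $K\cap\bigcup_i\mathbb B_\rho(x_i)$, completes the proof. ∎

## 5 Quantum stochastic optimization over structured sets

We now apply Theorem 5 to a cover of the set with which the output must compete.

**Corollary 1 (Formal version of Theorem 3).** *Let $\mathcal S\subseteq\mathbb B_R(0)$ be compact and nonempty, and let $\rho\in(0,2R]$. With probability at least $2/3$, one can find $\hat x\in\operatorname{conv}\mathcal S$ with $f(\hat x)\le\min_{\mathcal S}f+\epsilon$ using an expected*
$$\widetilde O\big((LR/\epsilon)\log(2\mathcal N(\mathcal S,\rho))+(L\rho/\epsilon)^2\big)$$
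*queries.*

*Proof.* Apply Theorem 5, with radius $2R$ and $K=\operatorname{conv}\mathcal S$, to the centers of a smallest cover. ∎

If $\mathcal S$ is convex, this is constrained minimization over $\mathcal S$. If $\mathcal S$ contains a global minimizer of $f$, the output is globally $\epsilon$-optimal, although it need not lie in $\mathcal S$.

**Corollary 2.** *Let $\kappa=LR/\epsilon$ and $d\ge2$. The guarantee of Corollary 1 can be met with the following expected numbers of queries.*

1. *$\widetilde O(s\kappa\log d)$, if $\mathcal S$ is the set of $s$-sparse vectors in $\mathbb B_R(0)$.*
2. *$\widetilde O(kn\kappa)$, if $\mathcal S$ is the set of $n\times n$ matrices of rank at most $k$ and Frobenius norm at most $R$.*
3. *$\widetilde O(\kappa^{1+p/2}\log d)$, if $\mathcal S=\{x:\sum_j|x_j|^p\le R^p\}$ with $0<p\le2$.*
4. *$\widetilde O(\omega\kappa^{3/2})$, if $\omega\ge1$ and $\mathbb E\max_{x\in\mathcal S}\langle\gamma,x\rangle\le\omega R$ for a standard Gaussian vector $\gamma$. For the convex hull of $T$ points, one may take $\omega=\sqrt{2\ln T}$.*

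*Proof.* Normalize $L=R=1$. We use the volume bound: any subset of an $m$-dimensional ball of radius $a$ has covering number at most $(1+2a/\rho)^m$.

1. Take $\rho=\epsilon$. Covering each support separately gives $\log\mathcal N\le s\log(d(1+2/\epsilon))$.

2. Take $\rho=\epsilon$. Write each matrix as $AB^\top$, where $A\in\mathbb R^{n\times k}$ has orthonormal columns and $\|B\|_F\le1$. Covering both factors at radius $\epsilon/2$ gives $\log\mathcal N\le2kn\log(1+4\sqrt k/\epsilon)$.

3. Let $m=\lceil\epsilon^{-p/2}\rceil$. Apart from its $m$ largest entries, a vector in $\mathcal S$ has entries of size at most $m^{-1/p}$. The squares of these remaining entries sum to at most $m^{1-2/p}\le\epsilon^{1-p/2}$. Cover the $m$-sparse vectors of $\mathcal S$ at radius $\epsilon$, as in part 1. This covers $\mathcal S$ with $\rho^2\le4\epsilon^{1-p/2}$ and $\log\mathcal N\le m\log(d(1+2/\epsilon))$.

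4. Sudakov's inequality [Ver18, Section 7.4] gives $\log\mathcal N(\mathcal S,\rho)=O(\omega^2/\rho^2)$. If $\omega\sqrt\epsilon\le1$, take $\rho^2=\omega\sqrt\epsilon$. Otherwise, projected stochastic gradient descent uses $O(\epsilon^{-2})=O(\omega\epsilon^{-3/2})$ queries. ∎

## 6 Lower bounds

Both lower bounds use the adversary method [Amb02]. Suppose that unitaries $U=\bigoplus_jU_j$ and $U'=\bigoplus_jU'_j$ are block diagonal with respect to the same projectors $P_j$. Then for all states $\psi,\psi'$,
$$|\langle U\psi,U'\psi'\rangle-\langle\psi,\psi'\rangle|\le\sum_j\|U_j-U'_j\|\,\|P_j\psi\|\,\|P_j\psi'\|. \tag{5}$$
The same bound holds for inverse and controlled calls.

Let $V_\theta$ be the planar rotation that prepares $\sum_{b=\pm1}\sqrt{(1+b\theta)/2}\,|b\rangle$, a random sign of mean $\theta$. Its angle is $\frac12\arccos\theta$, so $\|V_\theta-V_{\theta'}\|\le|\theta-\theta'|$ for $\theta,\theta'\in[-\frac12,\frac12]$. Each oracle below is a controlled rotation of this kind between two unitaries that do not depend on the instance. We may therefore treat the controlled rotation as the query.

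### 6.1 Quantum lower bound for the approximately best point problem

**Theorem 6.** *Let $\epsilon\le LR/16$. Any quantum algorithm that solves Problem 2 with probability at least $2/3$ makes*
$$\Omega\Big(\min\big\{(LR/\epsilon)\sqrt{\log T},\,(LR/\epsilon)^2\big\}+(L\rho/\epsilon)^2\Big)$$
*queries in the worst case. The first term is also a lower bound for Problem 1.*

We use a variant, for cubes, of the lower bounds in [CHJ22, SZ23], and give a direct proof.

**Lemma 6.** *Let $1\le m\le(La/(16\epsilon))^2$ and $C=[-a/\sqrt m,a/\sqrt m]^m$. Given an $L$-bounded QSGO for a linear function, finding an $\epsilon$-minimizer in $C$ with probability at least $2/3$ takes $\Omega(\sqrt m\,La/\epsilon)$ queries.*

*Proof.* Let $\theta=8\epsilon\sqrt m/(La)\le1/2$. For $s\in\{\pm1\}^m$, the oracle picks $j\in[m]$ uniformly, draws a sign $b$ of mean $\theta s_j$, and returns $Lb$ times the $j$-th basis vector. This is a QSGO for $f_s(x)=L\theta\langle s,x\rangle/m$.

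For $x\in C$, each coordinate with $s_jx_j\ge0$ adds at least $8\epsilon/m$ to the suboptimality. An $\epsilon$-minimizer therefore predicts all but $m/8$ of the signs. For uniform $s$ and $j$, the algorithm predicts $s_j$ with error at most $\frac13+\frac23\cdot\frac18=\frac5{12}$.

Let $\psi_s$ be the algorithm's state, and let $s^j$ be $s$ with sign $j$ flipped. At the end, the average trace distance between $\psi_s$ and $\psi_{s^j}$ is at least $1/6$. By Jensen's inequality, $\mathbb E_{s,j}|\langle\psi_s,\psi_{s^j}\rangle|$ has fallen from $1$ to at most $\sqrt{35/36}$.

Let $P_j$ project onto index $j$. By (5) and Cauchy–Schwarz, one query changes this average by at most $2\theta\,\mathbb E_{s,j}\|P_j\psi_s\|^2\le2\theta/m$. Hence $\Omega(m/\theta)$ queries are needed. ∎

*Proof of Theorem 6.* We apply Lemma 6 twice, with $K=C$.

For the first term, take $a=R$ and $m=\lfloor\min\{\log_2T,(LR/(16\epsilon))^2\}\rfloor$. Let the points be the vertices of $C$, repeated as needed.

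For the second term, take $a=\rho$ and $m=\lfloor(L\rho/(16\epsilon))^2\rfloor$, and let every point be $0$. If $m=0$, this term is $O(1)$ and is dominated by the first. ∎

### 6.2 Quantum complexity of returning one of the points

**Theorem 7.** *Let $\epsilon\le LR/16$. In the setting of Problem 1, finding an index $i$ with $f(x_i)\le\min_jf(x_j)+\epsilon$, with probability at least $2/3$, takes $\Omega(\sqrt T\,LR/\epsilon)$ queries in the worst case. It can be done with $\widetilde O(\sqrt T\,LR/\epsilon)$ queries.*

*Proof.* *Lower bound.* Let the points be $R$ times the basis vectors of $\mathbb R^T$, and let $\theta=4\epsilon/(LR)$. For $k\in[T]$ and $y\in\mathbb R^T$, define
$$f_k(y)=\frac{L\theta}2\max_{i\ne k}y_i .$$
This equals $0$ at the $k$-th point and $2\epsilon$ at the others, so the algorithm must find $k$.

Order the coordinates of $y$ from largest to smallest, breaking ties by index. The oracle picks one of the first two coordinates uniformly and returns $Lb$ times its basis vector. The sign $b$ has mean $\theta$ if the chosen coordinate is the first one different from $k$, and mean $0$ otherwise. This is an $L$-bounded QSGO for $f_k$.

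Let $P_j$ project onto the query points whose first coordinate in this order is $j$. The oracles for $k\ne l$ agree outside blocks $k$ and $l$, and differ by at most $\theta$ on those blocks. By (5), one query changes $|\langle\psi_k,\psi_l\rangle|$ by at most $\theta(\|P_k\psi_l\|+\|P_l\psi_k\|)$.

Averaged over $k\ne l$, this change is at most $2\theta/\sqrt{T-1}$. Every overlap must fall from $1$ to at most $\sqrt{8/9}$, so $\Omega(\sqrt T/\theta)$ queries are needed.

*Upper bound.* Let $U$ prepare a uniform superposition over $i$ and run Lemma 3 coherently, estimating $v_i=f(x_i)-f(x_1)$ within $\epsilon/2$ with failure probability $\xi$. Rotating $U|0\rangle$ onto its normalized projection on the correct outcomes gives a unitary $U'$ that never errs, with $\|U-U'\|=O(\sqrt\xi)$. Measuring $U'|0\rangle$ gives an estimate at most $\min_jv_j+\epsilon/2$ with probability at least $1/(2T)$.

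We use generalized minimum finding [AGGW20, Appendix C]. It states that if a measured value is at most $v$ with probability at least $q$, then $O(q^{-1/2})$ uses of the unitary and its inverse produce such an outcome with probability at least $3/4$, without knowledge of $v$.

Applied to $U'$, it returns an index with $v_i\le\min_jv_j+\epsilon$. Using $U$ instead changes the success probability by $O(\sqrt{T\xi})$, which is at most $1/12$ when $\xi$ is a small multiple of $1/T$. The total cost is $O(\sqrt T\,(LR/\epsilon)\log T)$. ∎

## 7 Conclusion

An approximately best point among $T$ can be found with $\widetilde O(\log T/\epsilon)$ quantum queries. As a result, quantum speedups for non-smooth stochastic optimization extend to sets of small metric entropy in any dimension.

Three questions remain open. First, we do not close the gap between $\sqrt{\log T}$ and $\log T$. Second, we do not know whether the exponents $3/2$ for polytopes and $1+p/2$ for $\ell_p$ balls with $p<2$ are optimal. Third, our algorithm enumerates a cover, and we do not know whether the sparse and low-rank rates can be achieved in polynomial time.

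## References

- [ABRW12] A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. *Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization.* IEEE Trans. Inf. Theory, 2012.
- [AGGW20] J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf. *Quantum SDP-solvers: better upper and lower bounds.* Quantum, 2020. arXiv:1705.01843.
- [AHF+25] B. Augustino, D. Herman, E. Fontana, J. L. Kim, J. Watkins, S. Chakrabarti, M. Pistoia. *Fast convex optimization with quantum gradient methods.* arXiv:2503.17356.
- [Amb02] A. Ambainis. *Quantum lower bounds by quantum arguments.* J. Comput. Syst. Sci., 2002.
- [BGMM26] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. *The first-order oracle complexity of Lipschitz convex optimization in nondual settings.* arXiv:2609.20687.
- [CHJ22] A. Cornelissen, Y. Hamoudi, S. Jerbi. *Near-optimal quantum algorithms for multivariate mean estimation.* STOC 2022. arXiv:2111.09787.
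- [CSS11] T.-H. H. Chan, E. Shi, D. Song. *Private and continual release of statistics.* ACM Trans. Inf. Syst. Secur., 2011.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. *Differential privacy under continual observation.* STOC 2010.
- [GKNS20] A. Garg, R. Kothari, P. Netrapalli, S. Sherif. *No quantum speedup over gradient descent for non-smooth convex optimization.* arXiv:2010.01801.
- [JKT12] P. Jain, P. Kothari, A. Thakurta. *Differentially private online learning.* COLT 2012. arXiv:1109.0105.
- [JRT08] A. Juditsky, P. Rigollet, A. Tsybakov. *Learning by mirror averaging.* Ann. Statist., 2008.
- [KO23] R. Kothari, R. O'Donnell. *Mean estimation when you have the source code; or, quantum Monte Carlo methods.* SODA 2023. arXiv:2208.07544.
- [LGD+26] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. *The complexity of convex optimization with mismatched geometry.* arXiv:2609.32910.
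- [LLA+26] B. Luo, C. Liu, J. Allcock, S. Zhang, J. C. S. Lui. *Quantum speedups for stochastic optimization with heavy-tailed noise.* arXiv:2607.25492.
- [LW94] N. Littlestone, M. Warmuth. *The weighted majority algorithm.* Inf. Comput., 1994.
- [MG26] D. Martínez-Rubio, C. Guzmán. *Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates.* arXiv:2609.20701.
- [MOSZ25] A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. *Isotropic noise in stochastic and quantum convex optimization.* arXiv:2510.20745.
- [SZ23] A. Sidford, C. Zhang. *Quantum speedups for stochastic optimization.* NeurIPS 2023. arXiv:2308.01582.
- [Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- [Zin03] M. Zinkevich. *Online convex programming and generalized infinitesimal gradient ascent.* ICML 2003.
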